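# Following the Zero Input to Prove the Collapse of Layer-Normalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Labatie, Masters, Eaton-Rosen and Luschi that wide random networks with layer normalization collapse geometrically towards channel-wise constant functions. The proof exhibits the constant: it is the response to the zero input of the same network with its normalization steps deleted. Two facts then suffice: (i) this response is constant in each channel; (ii) each layer contracts the distance to it, for each input separately. No dataset statistic has to be propagated. We recover the theorem with its original hypotheses and rate, and we find that the required width does not depend on the depth.

## 1 Introduction

Layer Normalization (LN) [1] fixes the overall scale of a layer, but does not ensure that the layer still varies with the input. Labatie et al. [2, Theorem 1] made this precise for wide random convolutional networks. At depth $l$, the share of the power that varies with the input or the spatial position is at most about $\rho^{l-1}$, for an explicit $\rho<1$.

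Their proof [2, Appendix D] is the only one we know of at this level of generality. It follows a ratio of two dataset statistics from layer to layer. Since LN treats each input separately, every step rescales the inputs to a common power, propagates the ratio through auxiliary tensors, and transfers it back by perturbation bounds for quotients.

This paper makes three contributions: (i) we identify an input-independent tensor towards which the network collapses, which turns the theorem into a bound on one distance for one input; (ii) we prove this bound by a short induction, using only moment estimates and the triangle inequality; (iii) we deduce that the width threshold is uniform in depth, and that Group Normalization (GN) [3] with a fixed number of groups obeys the same bound. The whole proof of the theorem is in Appendix A and uses no result of [2].

## 2 Mechanisms behind the collapse

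We first review the mechanisms involved and say where each comes from.

**Inactivity of LN at large width.** When there are many channels, LN's statistics concentrate and LN acts as a constant scaling. Jacot et al. [4] show this for fully-connected Gaussian networks whose widths diverge sequentially. In [2] it is obtained from Chebyshev's inequality across channels, and carried through the activation by a Lipschitz bound.

*We keep this argument, and choose units in which the constant is one.*

**Sign symmetry.** For a symmetric pre-activation, ReLU halves the second moment [5]. In [2], the same symmetry controls channel means and powers. Positive homogeneous activations can be written as $at+b|t|$, as in [6].

*We use this form to apply the symmetry to a difference of two activations.*

**Contraction with depth.** In the ordered phase of mean-field theory, correlations between inputs tend to one [7, 8, 4], and Joudaki and Hofmann [9] give global rates. These analyses rest on Gaussian pre-activations. In the setting of [2], the weights may have any symmetric law with finite moments and the first fan-in is fixed, so pre-activations need not be asymptotically Gaussian. Another classical approach drives two starting points with the same random maps and shows that they approach each other [10]. Avelin and Karlsson [11] study deep networks from a related metric viewpoint.

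*We follow the coupling approach. What we add is the choice of the second trajectory: it starts at zero and skips LN.*

## 3 Theoretical framework

**Tensors.** A tensor $u$ has entries $u_{\alpha,c}$, with position $\alpha\in\mathbb Z_H\times\mathbb Z_W$ and channel $c$. The symbols $\mathbb E_\alpha$, $\mathbb E_c$, $\mathbb E_x$ denote uniform averages over positions, channels, and the inputs $x$ of a finite dataset $\mathcal D$ (repetitions allowed). A plain $\mathbb E$ is an expectation over model parameters. We set

$$
\mu(u)=\mathbb E_{\alpha,c}[u_{\alpha,c}],\qquad \|u\|^2=\mathbb E_{\alpha,c}[u_{\alpha,c}^2],\qquad \sigma(u)=\sqrt{\|u\|^2-\mu(u)^2}.
$$

**Propagation.** Layer $l$ has $C_l$ channels. Starting from $z^0=x$, the network computes

$$
x^l=\mathrm{Conv}^l(z^{l-1}),\qquad y^l=\frac{x^l-\mu(x^l)}{\sigma(x^l)},\qquad z^l=\mathrm{Act}^l(y^l), \tag{1}
$$

with $y^l=0$ if $\sigma(x^l)=0$. Here

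$$
\mathrm{Conv}^l(p)_{\alpha,c}=\frac{1}{\sqrt{K_l^2C_{l-1}}}\sum_{\kappa,c'}\omega^l_{\kappa,c',c}\,p_{\alpha+\kappa,c'},
\qquad
\mathrm{Act}^l(u)_{\alpha,c}=\phi(\gamma^l_c u_{\alpha,c}+\beta^l_c).
$$

The offset $\kappa$ runs over a $K_l\times K_l$ window, and boundary conditions are periodic. The function $\phi$ is nonzero and positive homogeneous. It is therefore determined by $\phi(\pm1)$ and can be written as

$$
\phi(t)=at+b|t|,\qquad F\equiv a^2+b^2>0.
$$

**Moments.** As in [2], the power and its channel-wise constant part are

$$
\mathcal P(y^l)=\mathbb E_x\|y^l\|^2,\qquad \mathcal P^{(1)}(y^l)=\mathbb E_c\big[(\mathbb E_{x,\alpha}[y^l_{\alpha,c}])^2\big].
$$

A variance is at most the mean squared deviation from any constant. So, for every tensor $m$ whose entries depend on neither $x$ nor $\alpha$,

$$
\mathcal P(y^l)-\mathcal P^{(1)}(y^l)=\mathbb E_c\big[\mathrm{Var}_{x,\alpha}[y^l_{\alpha,c}]\big]\le \mathbb E_x\|y^l-m\|^2. \tag{2}
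$$

## 4 Failure mode with layer normalization

**Definition 1 (random net [2]).** A random net implements Eq. (1) with independent parameters $\omega^l_{\kappa,c',c}\sim\nu_\omega$, $\gamma^l_c\sim\nu_\gamma$, $\beta^l_c\sim\nu_\beta$. The three laws have finite fourth moments, and their root mean squares are denoted $\omega,\gamma,\beta>0$. The laws $\nu_\omega$ and $\nu_\beta$ are symmetric about zero. No input in $\mathcal D$ is the zero tensor.

The moment assumption is worded in [2] as "well-defined moments", and the proof there also uses moments up to order four. Throughout, we set

$$
\rho\equiv\frac{\gamma^2}{\gamma^2+\beta^2}<1.
$$

**Theorem 1 (collapse, Labatie et al. [2] (informal))** [A.4]. *In a sufficiently wide random net, with probability arbitrarily close to one, $\mathcal P(y^l)=1$ and $\mathcal P(y^l)-\mathcal P^{(1)}(y^l)$ is at most $\rho^{l-1}$ plus an arbitrarily small error.*

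**Discussion on the proof strategy.** By Eq. (2), we do not need to know the channel means of $y^l$. Any good enough guess $m$ will do, and the guess may depend on the model parameters. We therefore look for one that is easy to propagate.

## 5 The zero trajectory

**Choice of units.** Multiplying the weights, the function $\phi$, or an input by a positive constant changes no $y^l$, because LN cancels the factor. We may thus assume from now on that

$$
\omega=1,\qquad F(\gamma^2+\beta^2)=1,\qquad \|x\|=1. \tag{3}
$$

In these units, $F\gamma^2=\rho$ and $F\beta^2=1-\rho$.

**Construction.** We feed zero to the network, keep the same parameters, and omit LN:

$$
n^0=0,\qquad m^l=\mathrm{Conv}^l(n^{l-1}),\qquad n^l=\mathrm{Act}^l(m^l). \tag{4}
$$

Both operations map spatially constant tensors to spatially constant tensors. Hence $m^l_{\alpha,c}$ depends on neither $x$ nor $\alpha$, and $m^l$ can be used in Eq. (2).

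**Theorem 2 (each input approaches the zero trajectory (informal))** [A.3]. *Fix a nonzero input. In a sufficiently wide random net, with probability arbitrarily close to one, $\|y^l\|=1$ and $\|y^l-m^l\|^2$ is at most $\rho^{l-1}$ plus an arbitrarily small error.*

**Approach strength 1: An explanation of the rate.** The two trajectories start at distance one. At each layer, the shifts $\beta^l_c$ supply a fraction $1-\rho$ of the power. The shifts are common to both trajectories, so they cancel in the difference of the arguments of $\phi$. Only the factor $\rho$ is left to act on the squared distance.

**Approach strength 2: No ratios and no dataset statistics.** The induction follows two norms for a single input, so errors add by the triangle inequality. The layer-by-layer rescaling of inputs, the quotient estimates and the analysis of channel means in [2] are all unnecessary. The dataset enters once, in a final union bound.

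## 6 Further results

The following consequences are not needed for Theorem 1. They are proved in Appendix B.

**Proposition 1 (uniformity in depth).** *The width threshold in Theorem 1 can be chosen independently of $l$.*

**Proposition 2 (group normalization).** *Theorems 1 and 2 remain true if LN is replaced by GN with a fixed number $G$ of groups of equal size. The threshold then also depends on $G$.*

## 7 Summary and broader impact

The collapse of layer-normalized networks is a contraction towards the signal that the shifts generate on their own. Once this signal is identified, the theorem of [2] follows from two elementary lemmas and one induction. The work is theoretical and concerns random parameters only. It makes no claim about trained networks.

## A Proof of Theorems 1 and 2

### A.1 Additional notations

We work in the units of Eq. (3). We write $\Lambda=|a|+|b|$ for the Lipschitz constant of $\phi$. For sequences of random variables, $A\simeq B$ means that $A-B\to0$ in probability, and $A\lesssim B$ means that $\max(A-B,0)\to0$ in probability.

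### A.2 Required lemmas

**Lemma 1.** *Let $(s,t)$ be a square-integrable pair with the same law as $(-s,-t)$. Then*

$$
\mathbb E[\phi(s)^2]=F\,\mathbb E[s^2],\qquad \mathbb E[(\phi(s)-\phi(t))^2]\le F\,\mathbb E[(s-t)^2].
$$

**Proof.** The product $(s-t)(|s|-|t|)$ is odd in $(s,t)$, so it has mean zero. Therefore

$$
\mathbb E[(\phi(s)-\phi(t))^2]=a^2\,\mathbb E[(s-t)^2]+b^2\,\mathbb E[(|s|-|t|)^2].
$$

Replacing $t$ by $0$ gives the equality, and $\big||s|-|t|\big|\le|s-t|$ gives the inequality. ∎

**Lemma 2.** *Consider one random layer with $C$ output channels. Let $p,q$ be deterministic tensors with $\|p\|\le2$ and $\|p-q\|\le2$, and put $u=\mathrm{Conv}(p)$, $v=\mathrm{Conv}(q)$. Then*

$$
\mathbb E\,\mu(u)=0,\qquad \mathbb E\|u\|^2=\|p\|^2,\qquad \mathbb E\|u-v\|^2=\|p-q\|^2, \tag{5}
$$

$$
\mathbb E\|\mathrm{Act}(u)\|^2=\rho\|p\|^2+1-\rho,\qquad \mathbb E\|\mathrm{Act}(u)-\mathrm{Act}(v)\|^2\le\rho\|p-q\|^2. \tag{6}
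$$

*Each of these five random variables has variance at most $M/C$, where $M$ depends only on $\phi,\nu_\omega,\nu_\gamma,\nu_\beta$.*

**Proof.**

*Means.* The weights are independent, centered and of unit variance. So $u_{\alpha,c}$ is centered, and $\mathbb E[u_{\alpha,c}^2]$ is the mean square of $p$ over the window at $\alpha$ and all input channels. By periodicity, averaging over $\alpha$ gives $\|p\|^2$. The same applies to $u-v=\mathrm{Conv}(p-q)$, which proves Eq. (5).

Now take $s=\gamma_cu_{\alpha,c}+\beta_c$ and $t=\gamma_cv_{\alpha,c}+\beta_c$. Negating the weights and shifts preserves the law of the parameters and negates $(s,t)$, so Lemma 1 applies. By independence,

$$
\mathbb E[s^2]=\gamma^2\,\mathbb E[u_{\alpha,c}^2]+\beta^2,\qquad \mathbb E[(s-t)^2]=\gamma^2\,\mathbb E[(u-v)_{\alpha,c}^2].
$$

Multiplying by $F$ and averaging over $\alpha,c$ gives Eq. (6).

*Variances.* Each of the five variables is an average of $C$ i.i.d. terms, one per output channel. It suffices to bound the second moment of one term.

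Let $B=(3\int w^4\,d\nu_\omega(w))^{1/2}$. For independent weights $\omega_i$ and real numbers $r_i$,

$$
\mathbb E\Big[\Big(\sum_i r_i\omega_i\Big)^4\Big]=\mathbb E[\omega_1^4]\sum_i r_i^4+3\sum_{i\ne j}r_i^2r_j^2\le B^2\Big(\sum_i r_i^2\Big)^2.
$$

Thus $\mathbb E[u_{\alpha,c}^4]^{1/2}\le B\,\mathbb E[u_{\alpha,c}^2]$. By Minkowski's inequality, $S=\mathbb E_\alpha[u_{\alpha,c}^2]$ satisfies

$$
\mathbb E[S^2]^{1/2}\le B\|p\|^2\le4B.
$$

The bound $4B$ holds likewise for $S'=\mathbb E_\alpha[(u-v)_{\alpha,c}^2]$. In absolute value, the five terms of channel $c$ are at most

$$
\sqrt S,\qquad S,\qquad S',\qquad 2\Lambda^2(\gamma_c^2S+\beta_c^2),\qquad \Lambda^2\gamma_c^2S'.
$$

Since $\gamma_c,\beta_c$ have finite fourth moments and are independent of $(S,S')$, all five second moments are bounded by a constant $M$ as claimed. ∎

### A.3 Proof of Theorem 2

**Theorem 2.** *Fix $l\ge1$, $\phi$, $\nu_\omega,\nu_\gamma,\nu_\beta$ and $\eta,\delta>0$. There is an $N$, depending only on these data, with the following property. For every nonzero input and every random net with $\min_{1\le k\le l}C_k\ge N$, with probability at least $1-\delta$,*

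$$
\|y^l-m^l\|^2\le\rho^{l-1}+\eta,\qquad \|y^l\|=1,\qquad z^l\neq0.
$$

**Proof.** Take any sequence of inputs and architectures along which $\min_{1\le k\le l}C_k\to\infty$. It suffices to show that the conclusion has probability tending to one. Indeed, if no $N$ worked, choosing a counterexample for each $N$ would give a sequence for which this fails.

We prove by induction on $k\le l$ that

$$
\|z^k\|\simeq1,\qquad \|z^k-n^k\|\lesssim\rho^{k/2}. \tag{7}
$$

This holds for $k=0$, since $\|x\|=1$ and $n^0=0$. Assume that it holds for $k-1$.

*The layer without LN.* The tensors $p=z^{k-1}$ and $q=n^{k-1}$ are independent of the parameters of layer $k$. They satisfy the norm bounds of Lemma 2 with probability tending to one. Condition on them and apply the lemma, in which $u=x^k$, $v=m^k$ and $\mathrm{Act}(v)=n^k$. By Chebyshev's inequality, each of the five variables deviates from its conditional mean by more than $\varepsilon$ with probability at most $M/(C_k\varepsilon^2)$. With the induction hypothesis, this gives

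$$
\mu(x^k)\simeq0,\qquad \|x^k\|\simeq1,\qquad \|x^k-m^k\|\lesssim\rho^{(k-1)/2}, \tag{8}
$$

$$
\|\mathrm{Act}^k(x^k)\|\simeq1,\qquad \|\mathrm{Act}^k(x^k)-n^k\|\lesssim\rho^{k/2}. \tag{9}
$$

*Restoring LN.* By Eq. (8), $\sigma(x^k)\simeq1$, so $\sigma(x^k)>0$ with probability tending to one. On this event $x^k=\sigma(x^k)\,y^k+\mu(x^k)$, and

$$
\|y^k\|=1,\qquad \|y^k-x^k\|\le|\sigma(x^k)-1|+|\mu(x^k)|\simeq0. \tag{10}
$$

The scales $\gamma^k_c$ are independent of $x^k$, and $x^k$ determines $y^k$. Since $\phi$ is $\Lambda$-Lipschitz,

$$
\mathbb E\big[\|z^k-\mathrm{Act}^k(x^k)\|^2\,\big|\,x^k\big]\le\Lambda^2\gamma^2\|y^k-x^k\|^2\simeq0.
$$

The conditional Markov inequality then gives $\|z^k-\mathrm{Act}^k(x^k)\|\simeq0$. Together with Eq. (9) and the triangle inequality, this proves Eq. (7) for $k$.

*Conclusion.* At $k=l$, Eqs. (8) and (10) give $\|y^l-m^l\|\lesssim\rho^{(l-1)/2}$. By Eqs. (10) and (7), we also have $\|y^l\|=1$ and $z^l\ne0$ with probability tending to one. ∎

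### A.4 Proof of Theorem 1

**Theorem 1.** *Fix $l\ge1$, $\phi$, and $\nu_\omega,\nu_\gamma,\nu_\beta,\mathcal D$ as in Definition 1. For all $\eta,\delta>0$ there is an $N$ such that every random net with $\min_{1\le k\le l}C_k\ge N$ satisfies, with probability greater than $1-\delta$,*

$$
\mathcal P(y^l)-\mathcal P^{(1)}(y^l)\le\rho^{l-1}+\eta,\qquad \mathcal P(y^l)=1.
$$

**Proof.** Apply Theorem 2 to each input, with $\delta/(2|\mathcal D|)$ in place of $\delta$. With probability at least $1-\delta/2$, its conclusion holds for all $x\in\mathcal D$ at once. Average over $x$ and use Eq. (2) with $m=m^l$. ∎

## B Proofs of results other than Theorems 1 and 2

### B.1 Uniformity in depth

**Proof of Proposition 1.** The threshold found in A.4 depends on the dataset only through $|\mathcal D|$. Choose $j$ with $\rho^{j-1}\le\eta/2$. A single threshold covers the finitely many depths $l\le j$, so let $l>j$ and put $k=l-j$.

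For each input, the conditional probability that $z^k=0$ given $z^{k-1}$ tends to zero as $C_k\to\infty$, uniformly in $k$ and $z^{k-1}$:

- If $z^{k-1}\ne0$, this is Theorem 2 for one layer.
- If $z^{k-1}=0$, then $z^k_{\alpha,c}=\phi(\beta^k_c)$. These values are i.i.d. in $c$, with second moment $F\beta^2>0$ by Lemma 1. The probability that they all vanish therefore decays geometrically in $C_k$.

Hence, above a threshold independent of $l$, the tensors $z^k$ of all inputs are nonzero with probability at least $1-\delta/2$. Condition on the first $k$ layers and regard these tensors as a dataset for the last $j$ layers. Apply Theorem 1 at depth $j$ with tolerances $\eta/2$ and $\delta/2$. With total probability greater than $1-\delta$, we obtain $\mathcal P(y^l)=1$ and

$$
\mathcal P(y^l)-\mathcal P^{(1)}(y^l)\le\rho^{j-1}+\eta/2\le\eta. \qquad ∎
$$

### B.2 Case of group normalization

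**Proof of Proposition 2.** GN standardizes each group of channels separately. It cancels positive factors, so Eq. (3) is still available, and $y^k$ is still a function of $x^k$. The only other use of LN in Appendix A is Eq. (10).

Each group is the output of a random layer with $C_k/G\to\infty$ channels. The first two relations of Eq. (8) therefore hold within each group, and so does Eq. (10). Averaging squared norms over the $G$ groups gives $\|y^k\|=1$ with probability tending to one, and $\|y^k-x^k\|\simeq0$. The rest of the proof is unchanged. ∎
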